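# Square-Root Acceleration of Price-Based Resource Allocation with Coupled Costs or Coupled Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Resources can be allocated among users with private utilities by charging each user a running average of its marginal costs. This rule, studied by Niu and Li, slows down in proportion to the strength of the coupling, and its extension to coupled constraints was left open. We show that averaged prices can be accelerated when rounds are synchronous and demand elasticities are bounded above and away from zero. For a nondecreasing convex cost whose curvature is at most $\kappa\ge1$ times that of the utilities, the number of rounds falls from $O(\kappa\log(1/\epsilon))$ to $O(\sqrt\kappa\log(1/\epsilon))$. For $m$ nonnegative linear capacity constraints and $n$ users with $\alpha$-fair utilities of known overall scale, where $\epsilon\le\alpha\le1$, we reach a feasible allocation of relative error $\epsilon$ in $O(\log^{5/2}(2mn/\epsilon)/\sqrt{\alpha\epsilon})$ rounds, whatever the topology and the coefficients. The best comparable bounds we know are of order $1/\epsilon$ or $1/\epsilon^2$. For small $\epsilon$, the first bound is optimal for fixed elasticity among deterministic first-order methods, and the second is optimal up to logarithms among all local protocols. As a corollary, packing linear programs can be solved to relative error $\epsilon$ in $O(\epsilon^{-1}\log^{7/2}(mn/\epsilon))$ parallel rounds of exact arithmetic, independently of their width.**

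## I. Introduction

In price-based resource allocation, a provider quotes prices, users answer with demands, and the exchange is repeated. Each round costs a round trip across the network. The central question is therefore how many rounds are needed when the system is large and its users are very different from each other.

Niu and Li [1] considered users coupled through a convex provider cost. Their rule sets each new price to a weighted average of the old price and the current marginal cost. Its speed depends on the curvature $\kappa$ of the cost *relative to* the utilities, and not on the number or sizes of the users. Two difficulties remain.

*First*, the rule needs on the order of $\kappa$ rounds when the coupling is strong. One would like to reduce this to $\sqrt\kappa$, but a bound on relative curvature alone does not permit acceleration [2], [3].

*Second*, users are often coupled by hard capacity constraints, a case left open in [1]. For the standard $\alpha$-fair utilities [4], [5], there are algorithms whose round counts depend only polylogarithmically on the network. To reach relative error $\epsilon$, the best ones we know take $\tilde O(1/\epsilon)$ rounds for $\alpha\ge1$ and $\tilde O(1/\epsilon^2)$ rounds for $\alpha<1$ [6], [7]. Here $\tilde O$ hides polylogarithmic factors.

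We address both difficulties with one observation. Marginal costs are nonnegative, so an averaged price can only *fall slowly*. If elasticity is bounded, demand can then only *rise slowly*. This holds for every user, however small, and it is enough to keep an accelerated iteration stable. For synchronous rounds, and elasticities bounded above and away from zero, we obtain the following results.

- **Coupled costs.** For a nondecreasing convex cost, evaluating the marginal cost at an average of past demands gives geometric convergence with a time constant of $O(1+\sqrt\kappa)$ rounds (Theorem 1).
- **Coupled constraints.** For nonnegative linear constraints, averaging the prices of virtual queues gives a feasible allocation of relative error $\epsilon$ in $\tilde O(1/\sqrt\epsilon)$ rounds (Theorem 2). The bound does not depend on the constraint coefficients. The nodes need bounds on the network size, the elasticities and the overall scale of the utilities.
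- **Optimality.** At high accuracy, no deterministic first-order method improves on $\sqrt\kappa$, and no local protocol improves on $1/\sqrt\epsilon$ (Theorems 3 and 4).
- **Linear utilities.** A limiting case solves packing linear programs in $\tilde O(1/\epsilon)$ parallel rounds, independently of the width (Corollary 1). The best such bound we know is $\tilde O(1/\epsilon^2)$ [8].

Sec. II states the two problems. Sec. III presents the algorithm for coupled costs, and Sec. IV analyzes it. Sec. V treats coupled constraints, Sec. VI gives the lower bounds, and Sec. VII contains two applications. Earlier work is discussed in Sec. VIII, and Sec. IX concludes. All proofs are in the appendices.

## II. Pricing in Two Coupled Systems

User $i$ obtains utility $U_i(x_i)$ from $x_i>0$ units of resource. Write $U(x)=\sum_{i=1}^nU_i(x_i)$. The problem with a *coupled cost* is

$$\max_x\ \mathrm{SW}(x)=U(x)-C(x)\quad\text{s.t.}\quad x_i\in[a_i,b_i],\ \ i=1,\dots,n,\tag{1}$$

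where $0<a_i<b_i$. The problem with *coupled constraints* is

$$\max_{x>0}\ U(x)\quad\text{s.t.}\quad Ax\le\mathbf 1,\tag{2}$$

where $A$ is a nonnegative $m\times n$ matrix with no zero column. We call row $j$ a *link* and $(Ax)_j$ its *load*. User $i$ uses link $j$ if $A_{ji}>0$. In both problems, $x^*$ denotes the optimum.

**Assumption 1:** Each $U_i$ is twice continuously differentiable on $(0,\infty)$, with $U_i'>0$ and

$$0<\alpha\le-\frac{xU_i''(x)}{U_i'(x)}\le\bar\alpha,\qquad\forall x>0.\tag{3}$$

We write $\rho=\bar\alpha/\alpha$. The *$\alpha$-fair* utilities, given by $U_i'(x)=\omega_ix^{-\alpha}$ with arbitrary weights $\omega_i>0$, satisfy (3) with $\rho=1$. The case $\alpha=1$ is proportional fairness.

By (3), $U_i'$ has an inverse $d_i$ on $(0,\infty)$, whose elasticity lies between $1/\bar\alpha$ and $1/\alpha$. Integrating (3) gives, for $r\ge1$,

$$U_i'(x/r)\le r^{\bar\alpha}U_i'(x),\qquad r^{1/\bar\alpha}\le\frac{d_i(p)}{d_i(rp)}\le r^{1/\alpha}.\tag{4}$$

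**Assumption 2:** On the box in (1), $C$ is twice continuously differentiable, $\nabla C\ge0$, and for some $\kappa>0$,

$$0\preceq\nabla^2C(x)\preceq\kappa\,\mathrm{diag}\big(|U_1''(x_1)|,\dots,|U_n''(x_n)|\big).\tag{5}$$

The two sides of (5) are compared at the same point, and each may vary over many orders of magnitude. The diagonal dominance condition in [1, Proposition 2] implies (5) with $\kappa=1$. We allow any $\kappa$.

At price $p_i$, user $i$ requests the amount $x_i(p_i)$ that maximizes $U_i(x_i)-p_ix_i$. In problem (2) this is $d_i(p_i)$. In problem (1) it is the projection of $d_i(p_i)$ onto $[a_i,b_i]$. All our algorithms have the form

$$p(t+1)=(1-\gamma)p(t)+\gamma q(t),\qquad x(t)=x(p(t)),\tag{6}$$

with $p(0)>0$, $\gamma\in(0,1)$ and a *signal* $q(t)\ge0$.

## III. Algorithms

### A. Marginal-Cost Pricing

The rule of [1] is (6) with $q(t)=\nabla C(x(t))$. It can be viewed as mirror descent with kernel $-U$ [9], and (5) is then the *relative smoothness* condition of [10], [11]. With $\gamma=1/(1+\kappa)$, that theory gives a time constant of $O(1+\kappa)$ rounds. Tuning $\gamma$ does not change this order, since the linearized iteration can have both $1-\gamma$ and $1-\gamma(1+\kappa)$ as eigenvalues.

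### B. The Accelerated Algorithm

We let the provider keep a running average $\bar x(t)$ of the demands.

**Algorithm 1:** Set $\bar x(0)=x(0)$. In round $t$, the provider computes

$$\tilde x(t)=(1-\gamma)\bar x(t)+\gamma x(t),\qquad q(t)=\nabla C(\tilde x(t)),\tag{7}$$

and updates the prices by (6). After collecting $x(t+1)$, it sets

$$\bar x(t+1)=(1-\gamma)\bar x(t)+\gamma x(t+1).$$

The allocation after $t$ rounds is $\bar x(t)$.

A round costs the same as in [1]: one gradient of $C$, and one price and one demand per user.

### C. Relationship to Accelerated Bregman Methods

Algorithm 1 is a pricing form of the accelerated scheme of Auslender and Teboulle [12], with kernel $-U$. The rate of such a scheme depends on a *triangle scaling gain* [13], which compares the curvature of the kernel at the averaged and unaveraged points. For kernels such as $-\sum_i\log x_i$, this gain is unbounded. We show that it stays bounded along every trajectory of (6).

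## IV. Convergence Conditions

### A. Properties of Averaged Prices

For a differentiable convex $f$, let $D_f(y,x)=f(y)-f(x)-\nabla f(x)^{\mathsf T}(y-x)$. The surplus that users lose by taking $y$ at prices $p$ is

$$\Delta(y;p)=U(x(p))-U(y)-p^{\mathsf T}(x(p)-y)\ge0.\tag{8}$$

Here $y$ lies in the box for problem (1), and $y>0$ for problem (2). Put $B(t)=\Delta(x(t+1);p(t))$.

**Lemma 1:** Under Assumption 1, every iteration of the form (6) satisfies $B(t)\ge D_{-U}(x(t+1),x(t))$ and

$$x(t+1)\le(1-\gamma)^{-1/\alpha}x(t).\tag{9}$$

Moreover, for every $y$,

$$\begin{aligned}\Delta(y;p(t+1))={}&(1-\gamma)\big[\Delta(y;p(t))-B(t)\big]\\&+\gamma\big[U(x(t+1))-U(y)-q(t)^{\mathsf T}(x(t+1)-y)\big].\end{aligned}\tag{10}$$

*Proof:* See Appendix A. ■

### B. Convergence of Algorithm 1

**Theorem 1:** Suppose Assumptions 1 and 2 hold. Let

$$G=\rho\,(1+1/\alpha)^{1+\bar\alpha},\qquad 0<\gamma\le\frac1{1+\sqrt{G\kappa}}.\tag{11}$$

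Then, for every $p(0)>0$, Algorithm 1 satisfies

$$\mathrm{SW}(x^*)-\mathrm{SW}(\bar x(t))\le(1-\gamma)^t\,\Phi_0,\tag{12}$$

where $\Phi_0=C(x(0))-C(x^*)+p(0)^{\mathsf T}(x^*-x(0))$.

*Proof:* See Appendix A. ■

For $\alpha$-fair users, $G\le e(1+1/\alpha)$. Under proportional fairness one may take $\gamma=1/(1+2\sqrt\kappa)$. Given $\kappa$, the rate does not depend on $n$, the weights or the box.

## V. Handling Coupled Constraints

A hard constraint has no finite $\kappa$, so Theorem 1 does not apply to problem (2). We keep the price rule (6) and let the links generate the signal.

### A. The Algorithm

Let $\hat x_i=1/\max_jA_{ji}$ be the largest amount that user $i$ could receive alone. Assume that money is measured in units for which

$$1\le\max_i\ \hat x_iU_i'(\hat x_i)\le W,\tag{13}$$

with $W$ known. If the maximum itself is known, we can rescale so that $W=1$. Individual users may be arbitrarily small.

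Lowering $\alpha$ in (3) if necessary, assume $\alpha\le1$. For an accuracy $0<\epsilon\le\min\{\alpha,1/\bar\alpha\}$, set

$$\begin{gathered}R=(2n)^{1+\bar\alpha}W,\quad L=2\ln\frac{512\,nm^2R}{\epsilon^2},\quad N=\big\lceil\sqrt{8\rho L}\,\big\rceil,\quad s=\frac1{16N},\\ \sigma=s\sqrt{\frac\alpha\epsilon},\quad\mu=\frac\epsilon{32L},\quad\gamma=\mu\sigma,\quad c=1-\frac\epsilon4,\quad\lambda_{\min}=\frac\epsilon{4m}.\end{gathered}\tag{14}$$

Write $[u]^+=\max\{u,0\}$.

**Algorithm 2:** Start from $p_i(0)=mR/\hat x_i$ and $z_j(-1)=0$. In round $t$, link $j$ observes its load and computes

$$\begin{aligned}w_j(t)&=\sigma\big((Ax(t))_j-c\big),& z_j(t)&=\big[(1-\gamma)z_j(t-1)+w_j(t)\big]^+,\\ u_j(t)&=(1-\gamma)z_j(t)+w_j(t),&\lambda_j(t)&=\lambda_{\min}\exp\big([u_j(t)]^+\big).\end{aligned}\tag{15}$$

User $i$ then applies (6) with $q_i(t)=\sum_jA_{ji}\lambda_j(t)$.

Thus $z_j$ is a leaky virtual queue fed by the scaled excess load $w_j$. The quantity $u_j$ predicts its next value, and the link price is exponential in that prediction. In each round, one number travels each way between a link and each of its users.

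### B. Convergence of Algorithm 2

We measure error relative to the total payment at the optimum,

$$M=\sum_ix_i^*U_i'(x_i^*).$$

For $\alpha$-fair utilities $\omega_ix^{1-\alpha}/(1-\alpha)$, we have $M=(1-\alpha)U(x^*)$. For proportional fairness, $M=\sum_i\omega_i$. This is the relative scale used in [6].

**Theorem 2:** Suppose Assumption 1 holds with $\alpha\le1$, that (13) holds, and that $0<\epsilon\le\min\{\alpha,1/\bar\alpha\}$. There is

$$T=O\Big(\sqrt{\frac{\rho}{\alpha\epsilon}}\;L^{5/2}\Big),\tag{16}$$

with an absolute implied constant, such that Algorithm 2 satisfies

$$Ax(t)\le\mathbf 1\quad\text{and}\quad U(x(t))\ge U(x^*)-\epsilon M,\qquad\forall t\ge T.$$

Furthermore, no load exceeds $1+\sqrt{\epsilon/\alpha}$ in any round.

*Proof:* See Appendix B. ■

For $\alpha$-fair users with $\epsilon\le\alpha\le1$, the bound is $O(\log^{5/2}(2mnW/\epsilon)/\sqrt{\alpha\epsilon})$. For a fixed fairness exponent above 1, take $\alpha=1$ and let $\bar\alpha$ be that exponent. The bound is then $\tilde O(1/\sqrt\epsilon)$.

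### C. Discussion

A primal-dual analysis requires each link's load to be not too sensitive to prices. This requirement can fail for Algorithm 2, because a signal $q_i$ may far exceed the current price $p_i$. The proof shows that it fails only at links where it does not matter.

By (9), each queue has a small upward acceleration. A potential function confines the queue to $[0,L]$, so its upward speed is small as well. Prices, and hence sensitivities, can therefore grow only slowly. A link with high sensitivity must then have been shedding load for many rounds. By that time its queue is empty and its price is constant.

## VI. Lower Bounds: Convergence Performance Comparisons

We first compare Algorithm 1 with methods that know the utilities completely and may evaluate $C$ and $\nabla C$ at any points they choose.

**Theorem 3:** Let $\alpha>0$, $\kappa\ge1$, and let $T\ge0$ be an integer. There are $2T+2$ users with $\alpha$-fair utilities, a box and an initial price with the following property. For every deterministic method that evaluates $(C,\nabla C)$ at $T$ points, there is a cost satisfying Assumption 2 on which its output $x$ has

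$$\mathrm{SW}(x^*)-\mathrm{SW}(x)\ge\kappa^{-1}e^{-6(T+1)/\sqrt\kappa}\,\Phi_0.$$

*Proof:* See Appendix C. ■

For $\epsilon\le\kappa^{-2}$, error $\epsilon\Phi_0$ thus requires $T+1\ge\frac1{12}\sqrt\kappa\ln(1/\epsilon)$. This matches Theorem 1 for each fixed $\alpha$.

For problem (2), a *local protocol* works as follows. Every node knows $A$ and $\alpha$, and each user knows its own weight. In each round, links send arbitrary messages to their users and the users reply. Finally, each user announces its own $x_i$. Randomization is allowed, but the output must be feasible.

**Theorem 4:** Let $\alpha>0$ and let $T\ge1/\alpha$ be an integer. There are two instances of (2), each with $2T+2$ users with $\alpha$-fair utilities, such that every $T$-round local protocol satisfies, on one of them,

$$\mathbf E\big[U(x^*)-U(x)\big]\ge\frac{2^{-13-\alpha}}{\alpha(T+1)^2}\,M.$$

*Proof:* See Appendix C. ■

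For $\alpha\le1$ and $\epsilon\le2^{-18}\alpha$, this forces $\Omega(1/\sqrt{\alpha\epsilon})$ rounds. In that range, Theorem 2 is optimal in both $\alpha$ and $\epsilon$ up to logarithms.

## VII. Cloud Network Reservation and Packing Programs

### A. Cloud Network Reservation

The bandwidth reservation cost in [1] has the form $C(x)=\nu^{\mathsf T}x+\theta\sqrt{x^{\mathsf T}\Sigma x}$. Here $\nu\ge0$, $\theta>0$, $x_i\le1$, and $\Sigma$ is the covariance matrix of the demands. Suppose that $\Sigma$ has nonnegative entries and a positive diagonal. Then $\nabla C\ge0$ and

$$\nabla^2C(x)\preceq\frac{\theta\,\Sigma}{\sqrt{x^{\mathsf T}\Sigma x}}\preceq\frac{\theta\,\mathrm{diag}\big((\Sigma x)_i/x_i\big)}{\sqrt{x^{\mathsf T}\Sigma x}}\preceq\theta\,\mathrm{diag}\big(\sqrt{\Sigma_{ii}}/x_i\big).$$

The second step uses $2h_ih_k\le h_i^2x_k/x_i+h_k^2x_i/x_k$, and the third uses the Cauchy–Schwarz inequality.

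For tenants with utilities $\omega_i\log x_i$, Theorem 1 therefore applies with $\kappa=\theta\max_i\sqrt{\Sigma_{ii}}/\omega_i$. The rate is independent of the number of tenants and of the strength of their correlations.

### B. Packing Linear Programs

A linear utility is approximated by an $\alpha$-fair one with $\alpha$ close to $\epsilon$. Since (16) is explicit in $\alpha$, we obtain the following.

**Corollary 1:** Consider $\max\{\omega^{\mathsf T}x:Ax\le\mathbf 1,\ x\ge0\}$, with $A$ as in (2) and $\omega>0$ scaled so that $\max_i\omega_i\hat x_i=1$. For $0<\epsilon\le1/4$, Algorithm 2 with suitable utilities finds a feasible point of value at least $(1-3\epsilon)\mathrm{OPT}$ in $O(\epsilon^{-1}\log^{7/2}(mn/\epsilon))$ rounds. Each round uses one product with $A$, one with $A^{\mathsf T}$, and coordinatewise operations in exact arithmetic.

*Proof:* See Appendix D. ■

## VIII. Related Work

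Dragomir et al. [2] proved that relatively smooth problems cannot be accelerated for general kernels. Aguirre and Ostrovskii [3] proved the same for the entropy kernel. Accelerated Bregman methods accordingly have rates that involve additional geometric constants or conditions [13]–[15]. The iteration in Algorithm 1, and its analysis once the gain is bounded, follow [12], [13]. The new part of Theorem 1 is the bound on the gain, obtained from monotone costs and bounded elasticity.

For problem (2), accelerated dual gradient methods [16] have constants that depend polynomially on the network and on the curvature of the utilities. Marašević, Stein and Zussman [17] obtained polylogarithmic dependence on the network for $\alpha$-fair utilities. Diakonikolas, Fazel and Orecchia [6] reduced the number of rounds to $\tilde O(1/\epsilon^2)$ for $\alpha\le1$ and $\tilde O(1/\epsilon)$ for $\alpha>1$. Criado, Martínez-Rubio and Pokutta [7] reached $\tilde O(1/\epsilon)$, in our normalization, for proportional fairness. For each fixed $\alpha>0$, Theorem 2 improves these to $\tilde O(1/\sqrt\epsilon)$.

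Width-independent parallel algorithms for packing programs began with Luby and Nisan [18], and Mahoney et al. [8] obtained $\tilde O(1/\epsilon^2)$ rounds. A $1/\epsilon$ dependence was achieved by sequential coordinate methods [19] and by width-dependent methods [20]. This literature also exploits one-sided gradient bounds, and typically truncates the large gradients on the other side. Algorithm 2 does not truncate the signals.

The components of Algorithm 2 are familiar. Exponential queue prices appear in the exponential multiplier method [21] and in REM [22]. The prediction step and the form of our potential come from primal-dual methods with Bregman distances [23]. The new part is the stability argument in Lemmas 3 and 4, the first of which is a discrete inequality of Landau type. Theorem 3 adapts the classical resisting oracle [24], [25], and Theorem 4 uses an indistinguishability argument in the style of [26].

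## IX. Concluding Remarks

With bounded demand elasticity, averaged prices give square-root acceleration both for nondecreasing coupled costs and for packing constraints, using only prices and demands as messages. We have treated the two kinds of coupling separately and assumed synchronous rounds. The constants in (14) are conservative, and we have not shown that the dependence on $\alpha$ in Theorem 1 is tight. Whether the same rates survive heterogeneous delays remains open.

## References

[1] D. Niu and B. Li, "An Efficient Distributed Algorithm for Resource Allocation in Large-Scale Coupled Systems," in *Proc. IEEE INFOCOM*, 2013.

[2] R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte, "Optimal Complexity and Certification of Bregman First-Order Methods," *Math. Program.*, 2022.

[3] J. M. Aguirre and D. M. Ostrovskii, "Entropy-Smooth Convex Optimization Cannot Be Accelerated," arXiv:2607.27476, 2026.

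[4] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate Control for Communication Networks: Shadow Prices, Proportional Fairness and Stability," *J. Oper. Res. Soc.*, 1998.

[5] J. Mo and J. Walrand, "Fair End-to-End Window-Based Congestion Control," *IEEE/ACM Trans. Netw.*, 2000.

[6] J. Diakonikolas, M. Fazel, and L. Orecchia, "Fair Packing and Covering on a Relative Scale," *SIAM J. Optim.*, 2020.

[7] F. Criado, D. Martínez-Rubio, and S. Pokutta, "Fast Algorithms for Packing Proportional Fairness and its Dual," in *Proc. NeurIPS*, 2022.

[8] M. W. Mahoney, S. Rao, D. Wang, and P. Zhang, "Approximating the Solution to Mixed Packing and Covering LPs in Parallel $\tilde O(\epsilon^{-3})$ Time," in *Proc. ICALP*, 2016.

[9] F. Bach, "Duality Between Subgradient and Conditional Gradient Methods," *SIAM J. Optim.*, 2015.

[10] H. H. Bauschke, J. Bolte, and M. Teboulle, "A Descent Lemma Beyond Lipschitz Gradient Continuity: First-Order Methods Revisited and Applications," *Math. Oper. Res.*, 2017.

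[11] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively Smooth Convex Optimization by First-Order Methods, and Applications," *SIAM J. Optim.*, 2018.

[12] A. Auslender and M. Teboulle, "Interior Gradient and Proximal Methods for Convex and Conic Optimization," *SIAM J. Optim.*, 2006.

[13] F. Hanzely, P. Richtárik, and L. Xiao, "Accelerated Bregman Proximal Gradient Methods for Relatively Smooth Convex Optimization," *Comput. Optim. Appl.*, 2021.

[14] D. Scieur, "ABrA-GD: Adaptive Bregman Accelerated Gradient Descent for Relatively Smooth and (Strongly-)Convex Optimization," arXiv:2609.38741, 2026.

[15] Y. Yamashita, S. Takahashi, and A. Takeda, "Accelerated Bregman Proximal Gradient Methods from Dual Geometric Perspectives," arXiv:2609.34773, 2026.

[16] A. Beck, A. Nedić, A. Ozdaglar, and M. Teboulle, "An $O(1/k)$ Gradient Method for Network Resource Allocation Problems," *IEEE Trans. Control Netw. Syst.*, 2014.

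[17] J. Marašević, C. Stein, and G. Zussman, "A Fast Distributed Stateless Algorithm for $\alpha$-Fair Packing Problems," in *Proc. ICALP*, 2016.

[18] M. Luby and N. Nisan, "A Parallel Approximation Algorithm for Positive Linear Programming," in *Proc. ACM STOC*, 1993.

[19] Z. Allen-Zhu and L. Orecchia, "Nearly Linear-Time Packing and Covering LP Solvers," *Math. Program.*, 2019.

[20] D. Boob, S. Sawlani, and D. Wang, "Faster Width-Dependent Algorithm for Mixed Packing and Covering LPs," in *Proc. NeurIPS*, 2019.

[21] P. Tseng and D. P. Bertsekas, "On the Convergence of the Exponential Multiplier Method for Convex Programming," *Math. Program.*, 1993.

[22] S. Athuraliya, V. H. Li, S. H. Low, and Q. Yin, "REM: Active Queue Management," *IEEE Network*, 2001.

[23] A. Chambolle and T. Pock, "On the Ergodic Convergence Rates of a First-Order Primal-Dual Algorithm," *Math. Program.*, 2016.

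[24] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[25] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[26] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The Price of Being Near-Sighted," in *Proc. ACM-SIAM SODA*, 2006.

## Appendix A: Proofs of Sec. IV

**Proof of Lemma 1:** The optimality of $x(t)$ at prices $p(t)$ gives

$$B(t)-D_{-U}(x(t+1),x(t))=\big(p(t)-\nabla U(x(t))\big)^{\mathsf T}\big(x(t+1)-x(t)\big)\ge0.$$

Since $q(t)\ge0$, we have $p(t+1)\ge(1-\gamma)p(t)$, and (9) follows from (4). Projection onto $[a_i,b_i]$ preserves this bound, because it is monotone and nonexpansive on a logarithmic scale.

Finally, $U(x(t+1))-U(y)-p^{\mathsf T}(x(t+1)-y)$ is affine in $p$. It equals $\Delta(y;p(t+1))$ at $p=p(t+1)$, and $\Delta(y;p(t))-B(t)$ at $p=p(t)$. With (6), this gives (10). ■

**Proof of Theorem 1:** Let $\beta=\alpha/(1+\alpha)$. We first show that $\bar x(t)\ge\beta x(t)$ for all $t$. This holds at $t=0$. If it holds at $t$, then (9) and Bernoulli's inequality give

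$$\bar x(t+1)\ge\big[\beta(1-\gamma)^{1/\beta}+\gamma\big]x(t+1)\ge\beta x(t+1).$$

By (7), also $\tilde x(t)\ge\beta x(t)$.

Put $h=x(t+1)-x(t)$, so that $\bar x(t+1)=\tilde x(t)+\gamma h$. Interpolating between the two bounds gives

$$\tilde x(t)+\tau\gamma h\ge\beta\,(x(t)+\tau h),\qquad0\le\tau\le1.$$

For scalars $y\ge\beta x$, (3) and (4) imply

$$|U_i''(y)|\le\bar\alpha\frac{U_i'(y)}y\le\bar\alpha\frac{U_i'(\beta x)}{\beta x}\le\bar\alpha\beta^{-1-\bar\alpha}\frac{U_i'(x)}x\le G\,|U_i''(x)|.$$

Taylor's formula and (5) now yield

$$\begin{aligned}D_C(\bar x(t+1),\tilde x(t))&=\gamma^2\int_0^1(1-\tau)\,h^{\mathsf T}\nabla^2C(\tilde x(t)+\tau\gamma h)\,h\,d\tau\\&\le\gamma^2G\kappa\,D_{-U}(x(t+1),x(t))\le(1-\gamma)B(t).\end{aligned}\tag{17}$$

The last step uses Lemma 1 and $\gamma^2G\kappa\le(1-\gamma)^2$.

The tangent plane of $C$ at $\tilde x(t)$ lies below $C$ at both $\bar x(t)$ and $x^*$. Hence

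$$C(\bar x(t+1))\le(1-\gamma)C(\bar x(t))+\gamma C(x^*)+\gamma q(t)^{\mathsf T}(x(t+1)-x^*)+D_C(\bar x(t+1),\tilde x(t)).$$

By concavity, $-U(\bar x(t+1))\le-(1-\gamma)U(\bar x(t))-\gamma U(x(t+1))$. Add these two inequalities to (10) with $y=x^*$, and apply (17). It follows that

$$\Phi(t)=\mathrm{SW}(x^*)-\mathrm{SW}(\bar x(t))+\Delta(x^*;p(t))$$

satisfies $\Phi(t+1)\le(1-\gamma)\Phi(t)$. Since $\Phi(0)=\Phi_0$ and $\Delta\ge0$, we obtain (12). ■

## Appendix B: Proofs of Sec. V

Let $g=s^2/(8L)$. From (14) and $\epsilon\le\alpha\le1$,

$$\sigma\ge s,\qquad\gamma\le\frac\gamma\alpha\le\frac s{32L},\qquad\frac{4\sigma\gamma}\alpha=g.\tag{18}$$

Bernoulli's inequality then gives

$$(1-\gamma)^{-1/\alpha}\le1+2\gamma/\alpha,\qquad(1-\gamma)^{-1-1/\alpha}\le e^s.\tag{19}$$

### A. The Potential Function

Define $\Gamma(u)=\lambda_{\min}e^u$ for $u\ge0$ and $\Gamma(u)=\lambda_{\min}(1+u)$ for $u<0$. This function is convex and continuously differentiable, and $\lambda_j(t)=\Gamma'(u_j(t))$. Let $x^\circ>0$ maximize

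$$U(x)-\mu\sum_j\Gamma\Big(\frac{(Ax)_j-c}\mu\Big).$$

A maximizer exists because $U_i'(0+)=\infty$, $U_i'(\infty)=0$, and the penalty grows at least linearly in each $x_i$. Put

$$w_j^\circ=\sigma\big((Ax^\circ)_j-c\big),\quad z_j^\circ=[w_j^\circ]^+/\gamma,\quad\lambda_j^\circ=\lambda_{\min}e^{z_j^\circ},\quad p^\circ=A^{\mathsf T}\lambda^\circ.$$

The first-order conditions say that $x^\circ=x(p^\circ)$. Our potential is

$$V(t)=\Delta(x^\circ;p(t))+\mu\sum_jK_j(z_j(t)),\qquad K_j(z)=D_\Gamma(z,z_j^\circ).$$

For $z\ge0$, we have $K_j(z)=\lambda_j^\circ(e^d-1-d)$ with $d=z-z_j^\circ$.

**Lemma 2:** For every link $j$:

(a) $\lambda_j^\circ\le R$ and $z_j^\circ\le L-2$;

(b) $w_j(0)\le-s/4$ and $V(0)\le2nmR$;

(c) if $V(t)\le2nmR$, then $z_j(t)\le L$.

*Proof:* (a) Let link $j$ have the largest load $\ell$ under $x^\circ$, and hence the largest price. If $\ell\le c$, all prices equal $\lambda_{\min}\le R$. Otherwise, choose $i$ with $A_{ji}x_i^\circ\ge\ell/n$. Since $x_i^\circ\le\ell\hat x_i$, we have $A_{ji}\ge1/(n\hat x_i)$. Since $A_{ji}\le1/\hat x_i$, we have $x_i^\circ\ge\hat x_i/(2n)$. By (4) and (13),

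$$\lambda_j^\circ\le U_i'(x_i^\circ)/A_{ji}\le n(2n)^{\bar\alpha}\hat x_iU_i'(\hat x_i)\le R.$$

Thus $z_j^\circ\le\ln(4mR/\epsilon)\le L-2$.

(b) By (4) and (13), $p_i(0)\ge U_i'(\hat x_i/(2n))$. All initial loads are therefore at most $1/2$. Hence $w_j(0)\le-\sigma/4\le-s/4$ and $z_j(0)=0$.

By (a), $p(0)\ge p^\circ$, so $x(0)\le x^\circ$. The loads under $x^\circ$ are at most $c+\mu L<1$, so $x^\circ\le\hat x$. Consequently $\Delta(x^\circ;p(0))\le p(0)^{\mathsf T}x^\circ\le nmR$. Also $\mu K_j(0)\le\mu\lambda_j^\circ z_j^\circ\le R$.

(c) If $z_j(t)\le z_j^\circ+2$, use (a). Otherwise $K_j(z_j(t))\ge\frac12\lambda_{\min}e^{z_j(t)}$, so

$$e^{z_j(t)}\le\frac{4nmR}{\mu\lambda_{\min}}=Le^{L/2}\le e^L.\qquad■$$

### B. Stability of the Links

Call round $t$ *regular* if $z_j(r)\le L$ for all $j$ and all $r\le t$.

**Lemma 3:** If $t$ is regular, then for all $j$ and $0\le r\le t$,

$$w_j(r)\le s,\qquad w_j(r+1)-w_j(r)\le g.$$

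Moreover, $q(r)\le e^{2s}q(r-1)$ for $1\le r\le t$.

*Proof:* If $w_j(r)\le s$, the load of link $j$ in round $r$ is at most $c+s/\sigma\le2$. Then (9) and (19) give $w_j(r+1)-w_j(r)\le4\sigma\gamma/\alpha=g$. So the first bound implies the second.

Suppose that $r\le t$ is the first round with $w_j(r)>s$. Then $w_j(r-k)>s-kg$ for $0\le k\le r$. Since $w_j(0)<0$, we have $r>s/g=8L/s$. For integers $0\le k\le4L/s$, we have $w_j(r-k)>s/2$, and $(1-\gamma)^k\ge7/8$ by (18). Unrolling (15) gives

$$z_j(r)\ge\sum_{0\le k\le4L/s}(1-\gamma)^kw_j(r-k)>\frac{4L}s\cdot\frac78\cdot\frac s2>L,$$

contradicting regularity.

Finally, $z_j(r)-z_j(r-1)\le s$, so $u_j(r)-u_j(r-1)\le s+g\le2s$. Thus $\lambda_j(r)\le e^{2s}\lambda_j(r-1)$ for every $j$, which implies the bound on $q$. ■

Define the *sensitivity* of link $j$ by

$$H_j(t)=\frac{\sigma\gamma}\alpha\sum_iA_{ji}\frac{x_i(t)\,q_i(t)}{p_i(t)}.$$

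**Lemma 4:** If $t$ is regular and $H_j(t)>1/2$, then $u_j(t)\le-g$.

*Proof:* First suppose $t<2N$. By Lemmas 2 and 3, $w_j(r)\le-s/4+2Ng\le-g$ for all $r\le t$. Hence $z_j(t)=0$ and $u_j(t)\le-g$.

Now suppose $t\ge2N$, and let $1\le r\le t$. Combining (9), (19), Lemma 3 and $p(r)\ge(1-\gamma)p(r-1)$ gives

$$H_j(r)\le e^{3s}H_j(r-1).\tag{20}$$

Let $p_i'=(1-\gamma)p_i(r-1)$, so that $p_i(r)-p_i'=\gamma q_i(r-1)$. For $v\ge1$ we have $v^{1/\bar\alpha}-1\ge(\ln v)/\bar\alpha\ge(1-1/v)/\bar\alpha$. Taking $v=p_i(r)/p_i'$ and using (4) and Lemma 3, we get

$$d_i(p_i')-x_i(r)\ge\frac{x_i(r)}{\bar\alpha}\cdot\frac{\gamma q_i(r-1)}{p_i(r)}\ge e^{-2s}\,\frac\gamma{\bar\alpha}\cdot\frac{x_i(r)q_i(r)}{p_i(r)}.$$

Also $d_i(p_i')\le(1+2\gamma/\alpha)x_i(r-1)$. Multiply these bounds by $\sigma A_{ji}$ and sum over $i$. Since the load in round $r-1$ is at most 2,

$$w_j(r)-w_j(r-1)\le g-e^{-2s}H_j(r)/\rho.\tag{21}$$

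For $t-2N<r\le t$, (20) gives

$$e^{-2s}H_j(r)\ge\tfrac12e^{-6sN}=\tfrac12e^{-3/8}>\tfrac13.$$

As $g\le1/(12\rho)$, (21) shows that $w_j$ falls by at least $1/(4\rho)$ in each of these $2N$ rounds. We know that $w_j(t-2N)\le s$ and $N^2\ge8\rho L$. Therefore

$$w_j(r)\le s-\frac N{4\rho}\le s-\frac{2L}N\le-\frac LN,\qquad t-N<r\le t.$$

Since $z_j(t-N)\le L$, these last $N$ rounds empty the queue. Thus $z_j(t)=0$ and $u_j(t)=w_j(t)\le-L/N\le-g$. ■

### C. Contraction

**Lemma 5:** If $t$ is regular, then

$$V(t+1)+\gamma\,\Delta(x(t+1);p^\circ)\le(1-\gamma)V(t).\tag{22}$$

*Proof:* Quantities without a time argument are taken in round $t$. Put $h=x(t+1)-x$ and $u_j'=(1-\gamma)z_j+w_j(t+1)$. Then $z_j(t+1)=[u_j']^+$, and Lemma 3 gives

$$u_j'-u_j=\sigma(Ah)_j\le g.$$

The function $K_j$ is convex, vanishes at $z_j^\circ$, and is nonincreasing on $(-\infty,0]$. Its derivative at $u_j$ is $\lambda_j-\lambda_j^\circ$. Its tangent at $u_j$ lies below it at $z_j$ and at $z_j^\circ$, so

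$$K_j(z_j(t+1))\le K_j(u_j')\le(1-\gamma)K_j(z_j)+(\lambda_j-\lambda_j^\circ)\big(w_j(t+1)-[w_j^\circ]^+\big)+D_\Gamma(u_j',u_j).$$

We may replace $[w_j^\circ]^+$ by $w_j^\circ$, because $w_j^\circ<0$ implies $\lambda_j^\circ=\lambda_{\min}\le\lambda_j$. After multiplying by $\mu$ and summing over $j$, the middle terms add up to $\gamma(q-p^\circ)^{\mathsf T}(x(t+1)-x^\circ)$.

In (10) with $y=x^\circ$, the last bracket equals

$$-\Delta(x(t+1);p^\circ)-(q-p^\circ)^{\mathsf T}(x(t+1)-x^\circ).$$

The bilinear terms cancel when the two relations are added, leaving

$$V(t+1)+\gamma\Delta(x(t+1);p^\circ)\le(1-\gamma)V(t)+\mu\sum_jD_\Gamma(u_j',u_j)-(1-\gamma)B(t).\tag{23}$$

It remains to compare the last two terms. Let $Q=\alpha\sum_ip_ih_i^2/x_i$. Every point $\xi$ between $x_i$ and $x_i(t+1)$ satisfies $U_i'(\xi)\ge(1-\gamma)p_i$ and $\xi\le(1-\gamma)^{-1/\alpha}x_i$. By (3) and (19), $|U_i''(\xi)|\ge e^{-s}\alpha p_i/x_i$. Lemma 1 then gives

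$$B(t)\ge\tfrac12e^{-s}Q.\tag{24}$$

If $H_j>1/2$, Lemma 4 shows that $u_j\le0$ and $u_j'\le0$. Since $\Gamma$ is affine there, $D_\Gamma(u_j',u_j)=0$.

If $H_j\le1/2$, the Cauchy–Schwarz inequality gives

$$(Ah)_j^2\le\Big(\sum_iA_{ji}\frac{x_iq_i}{p_i}\Big)\Big(\sum_iA_{ji}\frac{p_ih_i^2}{x_iq_i}\Big)\le\frac\alpha{2\sigma\gamma}\sum_iA_{ji}\frac{p_ih_i^2}{x_iq_i}.$$

Between $u_j$ and $u_j'$, the derivative $\Gamma'$ has Lipschitz constant at most $e^g\lambda_j$. Hence $D_\Gamma(u_j',u_j)\le\frac12e^g\lambda_j\sigma^2(Ah)_j^2$. Using $\sum_jA_{ji}\lambda_j=q_i$, $\mu\sigma=\gamma$ and (24), we conclude that

$$\mu\sum_jD_\Gamma(u_j',u_j)\le\tfrac14e^gQ\le\tfrac12e^{g+s}B(t)\le(1-\gamma)B(t).$$

Substituting this into (23) proves (22). ■

### D. Proof of Theorem 2

Round 0 is regular. If round $t$ is regular, Lemmas 5 and 2(b) give $V(t+1)\le V(0)\le2nmR$. By Lemma 2(c), round $t+1$ is then regular. So all rounds are regular, and

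$$V(t)\le2nmR\,(1-\gamma)^t.$$

By Lemma 3, every load is at most $c+s/\sigma\le1+\sqrt{\epsilon/\alpha}$.

*Number of rounds.* Let $\delta=s\epsilon/(16mR)$, and consider any $t\ge1$ with

$$V(t-1)\le\gamma\mu\lambda_{\min}\delta^2/3.\tag{25}$$

Since $\rho\le\epsilon^{-2}$, each of $1/\gamma$, $1/\mu$, $1/\lambda_{\min}$, $1/\delta$ and $nmR$ is at most $e^{O(L)}$. Thus (25) holds for all $t\ge T$, for some $T=O(L/\gamma)$. As $1/\gamma=512LN/\sqrt{\alpha\epsilon}$, this is the bound (16).

We have $e^d-1-d\ge\min\{d^2,1\}/3$ for all real $d$. So (25) and (22) imply

$$|z_j(t-1)-z_j^\circ|\le\delta,\qquad|z_j(t)-z_j^\circ|\le\delta,\qquad\Delta(x(t);p^\circ)\le\epsilon/8.$$

*Feasibility.* By (15), $w_j(t)\le z_j(t)-(1-\gamma)z_j(t-1)\le\gamma L+2\delta$. Hence

$$(Ax(t))_j\le c+\mu L+2\delta/\sigma\le c+\epsilon/32+\epsilon/8<1.$$

*Utility.* Since $x^\circ$ maximizes the surplus at prices $p^\circ$, and $Ax^*\le\mathbf 1$,

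$$\begin{aligned}U(x(t))-U(cx^*)&\ge(p^\circ)^{\mathsf T}(x(t)-cx^*)-\Delta(x(t);p^\circ)\\&\ge\sum_j\lambda_j^\circ\big((Ax(t))_j-c\big)-\epsilon/8.\end{aligned}$$

If $z_j^\circ>\delta$, then $z_j(t)>0$, so $w_j(t)=z_j(t)-(1-\gamma)z_j(t-1)\ge-2\delta$. The $j$th term is then at least $-2R\delta/\sigma\ge-\epsilon/(8m)$. If $z_j^\circ\le\delta$, the term is at least $-\lambda_{\min}e^\delta c\ge-\epsilon/(4m)$. Therefore $U(x(t))\ge U(cx^*)-3\epsilon/8$.

By concavity, (4) and $\epsilon\bar\alpha\le1$,

$$U(x^*)-U(cx^*)\le(1-c)\,c^{-\bar\alpha}M\le\epsilon M/3.$$

Finally, let $\lambda^*$ be optimal multipliers for (2). Complementary slackness gives $\sum_j\lambda_j^*=M$. For every $i$,

$$\hat x_iU_i'(\hat x_i)\le\hat x_iU_i'(x_i^*)=\hat x_i\sum_jA_{ji}\lambda_j^*\le M.$$

So $M\ge1$ by (13), and the total loss is at most $(3/8+1/3)\epsilon M\le\epsilon M$. ■

## Appendix C: Proofs of Sec. VI

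**Proof of Theorem 3:** Let $J=T+1$, $n=2J$ and $k=\kappa/8$. Let $\theta\in(0,1)$ solve $k(1-\theta)^2=\theta$. Then $\ln(1/\theta)\le\theta^{-1/2}-\theta^{1/2}=k^{-1/2}$.

For orthonormal vectors $e_1,\dots,e_J\in\mathbb R^n$, write $\zeta_l=e_l^{\mathsf T}\xi$ and

$$\varphi(\xi)=\frac k2\Big[(1-\zeta_1)^2+\sum_{l<J}(\zeta_l-\zeta_{l+1})^2+(1-\theta)\zeta_J^2\Big].$$

We have $0\preceq\nabla^2\varphi\preceq4kI$. The first-order conditions show that the 1-strongly convex function $F(\xi)=\varphi(\xi)+\frac12\|\xi\|^2$ is minimized at $\xi^*=\sum_l\theta^le_l\in[-n,n]^n$.

Take $U_i'(x)=x^{-\alpha}/\alpha$, the box $[1-\delta n,1+\delta n]^n$, prices $p_i(0)=1/\alpha$, and

$$C(x)=\frac1\alpha\sum_ix_i+\delta^2\varphi\Big(\frac{x-\mathbf 1}\delta\Big).$$

For small $\delta$, we have $\nabla C\ge0$ and $|U_i''|\ge1/2$ on the box, so Assumption 2 holds. Also

$$\mathrm{SW}(\mathbf 1+\delta\xi)=\text{const}-\delta^2F(\xi)+O(\delta^3),$$

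uniformly in $\xi\in[-n,n]^n$ and in the vectors $e_l$. Fix $\delta$, depending only on $\alpha$, $\kappa$ and $T$, so small that the remainder is also at most $\delta^2\theta^{2J}/8$ in absolute value. Since $x(0)=\mathbf 1$ and $\varphi\ge0$, we have $\Phi_0\le\delta^2k/2$.

Let $\xi^1,\dots,\xi^T$ be the rescaled queries and $\xi^J$ the rescaled output. After seeing $\xi^l$, choose $e_l$ orthogonal to $e_1,\dots,e_{l-1}$ and to $\xi^1,\dots,\xi^l$. This is possible because $n=2J$. The value and gradient at $\xi^l$ involve only $e_1,\dots,e_l$, so all answers are consistent with the final cost.

The output is orthogonal to $e_J$, and therefore $F(\xi^J)-F(\xi^*)\ge\theta^{2J}/2$. Its welfare loss is at least

$$\tfrac14\delta^2\theta^{2J}\ge\frac{\theta^{2J}}{2k}\Phi_0\ge\kappa^{-1}e^{-6J/\sqrt\kappa}\Phi_0.\qquad■$$

**Proof of Theorem 4:** Let $n=2T+2$ and $d=1/(8\alpha n)$. Then $d\le1/16$ and $\alpha d\le1/16$, which imply $|(1\pm d)^{-\alpha}-1|\le2\alpha d$.

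Use the constraints $x_j+x_{j+1}\le2$ for $1\le j<n$. Let $\omega_i=1$ for $1<i<n$, and $\omega_n=1/2$. For each sign, put $x_i^\pm=1\pm(-1)^id$, which makes every constraint tight. Define multipliers by

$$\nu_{n-1}=U_n'(x_n^\pm),\qquad\nu_{j-1}=U_j'(x_j^\pm)-\nu_j\quad(1<j<n).$$

By induction, $|\nu_j-\frac12|\le2\alpha d(n-j)\le\frac14$. Choose $\omega_1>0$ so that $U_1'(x_1^\pm)=\nu_1$. The KKT conditions show that $x^\pm$ is optimal, with $M=2\sum_j\nu_j\le2n$. The two instances differ only in $\omega_1$.

On $(0,2]$ we have $|U_i''|\ge\omega_i\alpha2^{-1-\alpha}$. Every feasible $x$ therefore satisfies

$$U(x^\pm)-U(x)\ge\alpha2^{-2-\alpha}\sum_i\omega_i(x_i-x_i^\pm)^2.$$

Information about $\omega_1$ advances by at most one user per round. So for $i>n/2$, the output $x_i$ has the same distribution in both instances. Averaged over the two signs, $(x_i-x_i^\pm)^2$ is at least $d^2$. On one instance, the expected loss is thus at least

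$$\alpha2^{-2-\alpha}\cdot\frac n4\,d^2=\frac{2^{-10-\alpha}}{\alpha n}\ge\frac{2^{-11-\alpha}}{\alpha n^2}M=\frac{2^{-13-\alpha}}{\alpha(T+1)^2}M.\qquad■$$

## Appendix D: Proofs of Sec. VII

**Proof of Corollary 1:** Put $v_i=\omega_i\hat x_i\le1$, $\xi_i=x_i/\hat x_i$ and $\alpha=\epsilon/\ln(n/\epsilon)\le\epsilon$. Use the utilities $U_i=v_i\xi_i^{1-\alpha}/(1-\alpha)$. Then $\rho=W=1$. Apply Theorem 2 with its accuracy parameter equal to $\alpha$. The number of rounds is

$$O\big(\alpha^{-1}\log^{5/2}(mn/\alpha)\big)=O\big(\epsilon^{-1}\log^{7/2}(mn/\epsilon)\big).$$

Feasible points have $\xi_i\le1$, so $M=\max\sum_iv_i\xi_i^{1-\alpha}\ge\mathrm{OPT}\ge1$. The output is feasible and satisfies

$$\sum_iv_i\xi_i^{1-\alpha}\ge(1-\alpha)M\ge(1-\epsilon)\mathrm{OPT}.$$

Since $(n/\epsilon)^\alpha=e^\epsilon$, we have $\xi_i^{1-\alpha}\le e^\epsilon\max\{\xi_i,\epsilon/n\}$. Hence

$$\omega^{\mathsf T}x=\sum_iv_i\xi_i\ge e^{-\epsilon}(1-\epsilon)\mathrm{OPT}-\epsilon\ge(1-3\epsilon)\mathrm{OPT}.\qquad■$$
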